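# A Short Convergence Proof for a System of Multivalued Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the existence and convergence theorem of Li and Li for a system of multivalued mixed variational inequalities in a Hilbert space. We keep their strong monotonicity, Lipschitz, and small-coupling assumptions. In a weighted sum norm, every sufficiently late step of the generalized $f$-projection algorithm lowers the residual by at least a fixed multiple of the length of the step, so the iterates have finite total length. The relaxation parameters need not converge: any two sequences in $[0,1]$ with divergent sums are allowed. The theorem of Li and Li on perturbed constraint sets is also derived, under its original assumptions.

## 1. Introduction

A mixed variational inequality contains a convex, possibly nonsmooth, term in addition to an operator. Systems of variational inequalities in Hilbert spaces were treated by Chang et al. [1], and systems of mixed type by Petrot [2]. Li and Li [3] studied two mixed inequalities coupled through multivalued mappings. Their algorithm combines the generalized $f$-projection of Wu and Huang [4], the selection rule of Nadler [5], and two sequences $\alpha_n,\beta_n$ of relaxation parameters. Their main result [3, Theorem 11] states that the algorithm converges strongly to a solution when the data are Lipschitz, the operators are strongly monotone in their first variables, the parameters have positive limits, and the coupling is small.

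The only earlier proof known to us is the one in [3]. It compares consecutive steps, derives contraction factors that depend on $\alpha_n$ and $\beta_n$, passes to their limit, and estimates a geometric tail. The comparison of steps needs a correction when the parameters are not constant; see Remark 9.

We follow the *residual* instead, that is, the distance from the iterate to the projected point toward which it moves. In a weighted sum norm, moving each coordinate toward its target shortens the distance by exactly the length of the move, whatever $\alpha_n$ and $\beta_n$ are. The coupling assumption says that the target then shifts by at most a fixed fraction of that length. Convergence follows from one telescoping inequality, (14), in which the relaxation parameters do not appear.

Inequalities of this type are classical in metric fixed point theory. They underlie Caristi's theorem [6] and the directional contractions of Clarke [7] and Sehgal [8]. The closest statement we know is due to Pasicki [9, Theorem 3.9 and Corollary 3.11], who obtains sequences satisfying such an inequality for inward multivalued contractions. Monotonicity of the residual is also familiar from averaged iterations of nonexpansive mappings [10], and Frommer and Szyld [11] use weighted sum norms of residuals for relaxation methods on linear systems. Our contribution is to observe that every run of the algorithm of [3] eventually obeys such an inequality, and that this gives a simpler proof under weaker conditions on the parameters. None of these results, and no lemma of [3], is assumed below.

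## 2. Preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space, $K\subset H$ is nonempty, closed, and convex, and $f:K\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous. An inequality containing the term $-f(p)$ is understood to require $f(p)<+\infty$. We write $C(H)$ for the family of nonempty closed subsets of $H$, with the possibly infinite Hausdorff distance
$$d_H(U,V)=\max\Big\{\sup_{u\in U}\operatorname{dist}(u,V),\ \sup_{v\in V}\operatorname{dist}(v,U)\Big\}.$$
Lipschitz continuity of a mapping into $C(H)$ refers to $d_H$.

*Definition 1* (see [4]). For $\rho>0$ and $w\in H$, the generalized $f$-projection $P_K^{f,\rho}w$ is the minimizer over $K$ of
$$g(z)=\tfrac12\|z-w\|^2+\rho f(z).$$

This is a proximity operator in the sense of Moreau [12]. We include the usual proof of its basic properties.

**Lemma 2** (see [12]). *The point $P_K^{f,\rho}w$ is well defined, and it is the only $p\in K$ such that*
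$$\langle p-w,z-p\rangle+\rho f(z)-\rho f(p)\ge0,\qquad\forall z\in K.\tag{1}$$
*Moreover, $P_K^{f,\rho}$ is nonexpansive.*

*Proof.* Extend $f$ by $+\infty$ outside $K$. A proper lower semicontinuous convex function is weakly lower semicontinuous and has a continuous affine minorant. Hence $g$ is weakly lower semicontinuous and coercive, and it has a minimizer $p\in K$. For $z\in K$ and $0<t<1$, convexity gives
$$0\le\frac{g(p+t(z-p))-g(p)}t\le\langle p-w,z-p\rangle+\frac t2\|z-p\|^2+\rho f(z)-\rho f(p).$$
Letting $t\to0$ yields (1).

If $p,p'$ satisfy (1) for $w,w'$, respectively, test each inequality at the other point and add. This gives $\|p-p'\|^2\le\langle w-w',p-p'\rangle$, so $\|p-p'\|\le\|w-w'\|$. Uniqueness and nonexpansiveness follow. $\square$

## 3. The Variational Inequality System and Its Algorithms

Let $S,T:H\times H\to H$ and $E,F:H\to C(H)$. The problem posed in [3] is to find $x,y\in K$, $u\in E(x)$, and $v\in F(y)$ with
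$$\begin{aligned}
\langle S(x,v),z-x\rangle+f(z)-f(x)&\ge0,\qquad\forall z\in K,\\
\langle T(y,u),z-y\rangle+f(z)-f(y)&\ge0,\qquad\forall z\in K.
\end{aligned}\tag{2}$$

As in [3], we assume from now on that there are positive constants $\mu_1,r_1,\tau_1$ such that, for all $x,x',v,v'\in H$,
$$\begin{aligned}
\langle S(x,v)-S(x',v),x-x'\rangle&\ge\mu_1\|x-x'\|^2,\\
\|S(x,v)-S(x',v)\|&\le r_1\|x-x'\|,\\
\|S(x,v)-S(x,v')\|&\le\tau_1\|v-v'\|,
\end{aligned}\tag{3}$$
and that $T$ satisfies (3) with constants $\mu_2,r_2,\tau_2$. Fix $\rho_1,\rho_2>0$ and put
$$\theta_i=\sqrt{1-2\rho_i\mu_i+\rho_i^2r_i^2},\qquad i=1,2.\tag{4}$$
These numbers are real because $\mu_i\le r_i$. Define
$$A(x,v)=P_K^{f,\rho_1}\big(x-\rho_1S(x,v)\big),\qquad B(y,u)=P_K^{f,\rho_2}\big(y-\rho_2T(y,u)\big).\tag{5}$$

The next lemma is the standard computation for projection methods; compare [3, 13].

**Lemma 3.** *For $x,y\in K$, the inequalities (2) hold if and only if $x=A(x,v)$ and $y=B(y,u)$. For all arguments in $H$,*
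$$\begin{aligned}
\|A(x,v)-A(x',v')\|&\le\theta_1\|x-x'\|+\rho_1\tau_1\|v-v'\|,\\
\|B(y,u)-B(y',u')\|&\le\theta_2\|y-y'\|+\rho_2\tau_2\|u-u'\|.
\end{aligned}\tag{6}$$

*Proof.* With $\rho=\rho_1$, $w=x-\rho_1S(x,v)$, and $p=x$, inequality (1) is $\rho_1$ times the first line of (2). Expanding the square and using (3), we get
$$\|x-x'-\rho_1(S(x,v)-S(x',v))\|^2\le\theta_1^2\|x-x'\|^2.$$
The last line of (3) and nonexpansiveness now give the bound for $A$. The same reasoning applies to $B$. $\square$

We consider the two algorithms of [3]. In the first, we also permit zero relaxation parameters.

*Algorithm 4* (see [3, Algorithm 9]). Let $\alpha_n,\beta_n\in[0,1]$ and $c_n=1+1/(n+1)$. Start from any $x_0,y_0\in K$, $u_0\in E(x_0)$, and $v_0\in F(y_0)$. For $n\ge0$, set
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nA(x_n,v_n),\qquad y_{n+1}=(1-\beta_n)y_n+\beta_nB(y_n,u_n),\tag{7}$$
and choose any $u_{n+1}\in E(x_{n+1})$ and $v_{n+1}\in F(y_{n+1})$ with
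$$\begin{aligned}
\|u_{n+1}-u_n\|&\le c_n\,d_H(E(x_{n+1}),E(x_n)),\\
\|v_{n+1}-v_n\|&\le c_n\,d_H(F(y_{n+1}),F(y_n)).
\end{aligned}\tag{8}$$

Such choices exist. If the Hausdorff distance is positive, this follows from $c_n>1$. If it is zero, the two closed sets coincide and the previous point can be kept.

*Algorithm 5* (see [3, Algorithm 10]). Let $f:H\to\mathbb R$ be convex and continuous, and let $K_n\subset H$ be nonempty closed convex sets. Define $A_n,B_n$ by (5) with $K_n$ in place of $K$. Starting from any $x_0,y_0\in K$, set
$$x_{n+1}=A_n(x_n,y_n),\qquad y_{n+1}=B_n(y_n,x_n).\tag{9}$$

## 4. Existence and Convergence Theorems

We begin with the main result. Theorem 11 of [3] is the special case in which $\alpha_n\to\alpha$ and $\beta_n\to\beta$. The two series below then diverge automatically, since $\alpha,\beta>0$.

**Theorem 6.** *Let $H,K,f$ be as in Section 2, and let $S,T$ satisfy (3). Let $E,F:H\to C(H)$ be Lipschitz with positive constants $\xi_1,\xi_2$, respectively. Suppose that some numbers $\alpha,\beta>0$ satisfy*
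$$\beta\rho_2\tau_2\xi_1<\alpha(1-\theta_1),\qquad\alpha\rho_1\tau_1\xi_2<\beta(1-\theta_2),\tag{10}$$
*and that $\sum\alpha_n=\sum\beta_n=+\infty$. Then every sequence $(x_n,y_n,u_n,v_n)$ produced by Algorithm 4 converges strongly to a solution of (2). In particular, (2) has a solution.*

*Proof.* Give $H\times H$ the norm $|(x,y)|=\alpha\|x\|+\beta\|y\|$, and put
$$z_n=(x_n,y_n),\qquad w_n=\big(A(x_n,v_n),B(y_n,u_n)\big),\qquad d_n=|w_n-z_n|.$$
By (8),
$$\|u_{n+1}-u_n\|\le c_n\xi_1\|x_{n+1}-x_n\|,\qquad\|v_{n+1}-v_n\|\le c_n\xi_2\|y_{n+1}-y_n\|.\tag{11}$$
Insert these bounds in (6). Since $c_n\to1$, condition (10) provides $k\in(0,1)$ and $N$ such that, for $n\ge N$,
$$\begin{aligned}
|w_{n+1}-w_n|&\le(\alpha\theta_1+c_n\beta\rho_2\tau_2\xi_1)\|x_{n+1}-x_n\|\\
&\quad+(\beta\theta_2+c_n\alpha\rho_1\tau_1\xi_2)\|y_{n+1}-y_n\|\\
&\le k\,|z_{n+1}-z_n|.
\end{aligned}\tag{12}$$
By (7), each coordinate of $z_{n+1}$ lies on the segment joining the corresponding coordinates of $z_n$ and $w_n$. Therefore
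$$|w_n-z_{n+1}|=d_n-|z_{n+1}-z_n|.\tag{13}$$
Adding (12) and (13) and using the triangle inequality, we obtain
$$d_{n+1}\le d_n-(1-k)\,|z_{n+1}-z_n|,\qquad n\ge N.\tag{14}$$
Hence $\sum_{n\ge N}|z_{n+1}-z_n|\le d_N/(1-k)$. In view of (11), all four sequences $x_n,y_n,u_n,v_n$ have summable increments. They converge strongly to points $x,y\in K$ and $u,v\in H$.

Since $\operatorname{dist}(u_n,E(x))\le\xi_1\|x_n-x\|\to0$ and $E(x)$ is closed, $u\in E(x)$. By (6), the numbers $\|A(x_n,v_n)-x_n\|$ tend to $\|A(x,v)-x\|$. This limit is zero, because $\sum\alpha_n=+\infty$ while
$$\sum_n\alpha_n\|A(x_n,v_n)-x_n\|=\sum_n\|x_{n+1}-x_n\|<+\infty.$$
Thus $x=A(x,v)$. In the same way, $v\in F(y)$ and $y=B(y,u)$. By Lemma 3, $(x,y,u,v)$ solves (2). $\square$

We next derive the companion result [3, Theorem 12]. There $f$ is formally allowed the value $+\infty$, but a uniformly continuous function on $H$ that is finite at one point is finite everywhere. The stability of the projection, which [3] quotes from earlier work, is proved here by the cross-testing argument familiar from error estimates for variational inequalities [14].

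**Theorem 7.** *Let $S,T$ satisfy (3), and let $f:H\to\mathbb R$ be convex and uniformly continuous. Let $K,K_n\subset H$ be nonempty closed convex sets with $d_H(K_n,K)\to0$. Suppose that*
$$q:=\max\{\theta_1+\rho_2\tau_2,\ \theta_2+\rho_1\tau_1\}<1.$$
*Then (2) with $E(x)=\{x\}$ and $F(y)=\{y\}$ has exactly one solution $(x,y)$, and the sequence produced by Algorithm 5 converges strongly to it.*

*Proof.* Theorem 6, with $\alpha=\beta=\xi_1=\xi_2=1$ and $\alpha_n=\beta_n=1$, shows that a solution exists.

Fix $w\in H$ and $\rho>0$, and write $p=P_K^{f,\rho}w$ and $p_n=P_{K_n}^{f,\rho}w$. Choose $a_n\in K_n$ and $b_n\in K$ with $a_n-p\to0$ and $b_n-p_n\to0$. Test (1) for $p_n$ at $a_n$, test (1) for $p$ at $b_n$, and add:
$$\begin{aligned}
\|p_n-p\|^2\le{}&\langle p_n-p,a_n-p\rangle+\langle p-w,(a_n-p)+(b_n-p_n)\rangle\\
&+\rho\,[f(a_n)-f(p)]+\rho\,[f(b_n)-f(p_n)].
\end{aligned}$$
The first term on the right is at most $\frac12\|p_n-p\|^2+\frac12\|a_n-p\|^2$. The others tend to zero, by the choice of $a_n,b_n$ and uniform continuity. So $p_n\to p$, and consequently $A_n\to A$ and $B_n\to B$ pointwise.

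Now let $(x,y)$ be any solution, and put $e_n=\|x_n-x\|+\|y_n-y\|$. The bounds (6) also hold for $A_n,B_n$, so
$$e_{n+1}\le qe_n+\|A_n(x,y)-A(x,y)\|+\|B_n(y,x)-B(y,x)\|=qe_n+o(1).$$
It follows that $e_n$ is bounded and $\limsup e_n\le q\limsup e_n$, whence $e_n\to0$. Every solution is thus the limit of the same sequence, which proves uniqueness. $\square$

*Remark 8.* The following observations concern Theorem 6.

(i) Summing (14) gives the error bound $|z_n-(x,y)|\le d_n/(1-k)$ for $n\ge N$. Since $|z_{n+1}-z_n|\ge\min\{\alpha_n,\beta_n\}\,d_n$, we also have
$$d_{n+1}\le\big(1-(1-k)\min\{\alpha_n,\beta_n\}\big)d_n,\qquad n\ge N.$$
Under the assumptions of [3], the convergence is therefore geometric.

(ii) The weights $\alpha,\beta$ are no longer tied to the algorithm. Solving (10) for $\beta/\alpha$ shows that suitable weights exist exactly when $\theta_1,\theta_2<1$ and
$$\rho_1\rho_2\tau_1\tau_2\xi_1\xi_2<(1-\theta_1)(1-\theta_2).$$
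Equality cannot be allowed in general. Take $H=K=\mathbb R$, $f=0$, $E(x)=F(x)=\{x\}$, $\rho_1=\rho_2=1$, $S(x,v)=x-v-1$, and $T(y,u)=y-u$. Both sides equal $1$, and (2) becomes the inconsistent system $x=y+1$, $y=x$.

*Remark 9.* Inequality (20) of [3] subtracts the formulas for $x_{n+1}$ and $x_n$ as though both had the parameter $\alpha_n$, whereas the second has $\alpha_{n-1}$.

For an example, take $H=K=\mathbb R$, $f=0$, $E(x)=F(x)=\{x\}$, $S(x,v)=x$, $T(y,u)=y$, and $\alpha_n=\beta_n=(n+1)/(n+2)$. The hypotheses of [3, Theorem 11] hold with $\rho_i=\mu_i=r_i=\xi_i=1$ and $\tau_i=1/2$. Here $A=0$, so that inequality asserts $|x_{n+1}-x_n|\le|x_n-x_{n-1}|/(n+2)$. Starting from $x_0=1$, however, we get $x_n=1/(n+1)!$ and
$$\frac{|x_{n+1}-x_n|}{|x_n-x_{n-1}|}=\frac{n+1}{n(n+2)}>\frac1{n+2},\qquad n\ge1.$$

The argument of [3] can be repaired by replacing the factor $1-\alpha_n$ with $\alpha_n(1-\alpha_{n-1})/\alpha_{n-1}$, which has the same limit, and treating $\beta_n$ likewise. The proof of Theorem 6 avoids this issue, because (13) involves only one step.
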